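# Cross-calibrated hypothesis weighting: FDR control from two independent folds

Claude

*Autonomous unpublished manuscript*

## Summary

Independent Hypothesis Weighting (IHW) splits $m$ hypotheses into folds and learns the weights of each fold from the others. Ignatiadis and Huber proved that the resulting Benjamini–Hochberg procedure, IHW-BH, controls the false discovery rate (FDR) if the null p-values are independent and the small p-values are hidden from the learner. Without these two conditions, their finite-sample guarantee requires dividing the level by about $\log m$.

We remove both conditions and the logarithm by changing the final testing step. The other folds supply a p-to-e calibrator as well as the weights, and a null-proportion correction pays for the calibration. The new procedure controls the FDR at the nominal level in finite samples whenever the folds are independent, for any learner and any dependence within folds. Under the conditions used to analyse the power of IHW-BH, and with as few as two folds, it makes all the discoveries of IHW-BH with probability tending to one and has strictly higher asymptotic power. For sparse signals we bound the loss in level in finite samples and show that its order is optimal. We also show that no procedure can achieve comparable power with a single fold.

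**Keywords:** Benjamini–Hochberg, block dependence, e-values, false discovery rate, Independent Hypothesis Weighting

## 1 Introduction

Large multiple testing problems usually come with side information. Each p-value $P_i$ has a covariate $X_i$, and power can be gained by giving more lenient thresholds to promising covariate values. Ignatiadis and Huber (2021), henceforth IH, learn such thresholds from the data. They partition $[m]=\{1,\dots,m\}$ into folds $I_1,\dots,I_K$ and use the rule

$$\text{reject hypothesis } i\iff P_i\le \hat t\,W_i ,$$

where $W_i$ is computed from the covariates and from the p-values outside the fold of $i$. This is called *cross-weighting*.

Their main result, Theorem 1, gives FDR control when $\hat t$ comes from the procedure of Benjamini and Hochberg (1995, BH). It has two restrictive conditions.

1. *Independence.* The null pairs $(P_i,X_i)$ must be independent of each other and of the alternative pairs.
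2. *Censoring.* For some fixed $\tau$, the learner may see only $P_i\mathbf 1(P_i>\tau)$, and only p-values at most $\tau$ may be rejected.

Censoring hides the most informative p-values, and the default learner of IH violates it. A counterexample of Sklar in their supplement shows that it cannot simply be dropped. Theorem 4 of IH needs only independent folds. However, it uses the correction of Benjamini and Yekutieli (2001, BY), which divides the level by $h_m=\sum_{k\le m}1/k$.

The genetics application of IH shows what is at stake. It has about $1.6\cdot10^{10}$ tests on two chromosomes, with strong dependence within each chromosome. Here $h_m\approx24$, so an analysis at FDR level $0.01$ amounts to weighted BH at level $0.0004$.

### 1.1 Cross-calibration

The factor $h_m$ protects against every possible number of discoveries between $1$ and $m$. When there are several folds, the other folds can predict this number, and each fold can concentrate its protection near the prediction. We call this *cross-calibration*, and we call the resulting procedure IHW-Cal. A wrong prediction costs power but does not affect validity.

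Cross-calibration alone leaves a small loss in level. We more than recover it with a null-proportion correction that is valid under arbitrary dependence within folds. The table compares the guarantees at nominal level $\alpha$. Its last column is the level of the weighted BH procedure whose discoveries are retained.

| Finite-sample FDR guarantee | Dependence within folds | Learner | Level |
|---|---|---|---|
| IH, Theorem 1 | independent nulls | censored | $\alpha$, capped at $P_i\le\tau$ |
| IH, Theorem 4 | arbitrary | arbitrary | $\alpha/h_m$ |
| Theorem 1 below | arbitrary | arbitrary | asymptotically above $\alpha$ (Theorem 2) |

### 1.2 Related work

Several extensions of Theorem 1 of IH keep the independence assumption. Zhao and Zhou (2024) use censored leave-one-out weights. Ignatiadis, Wang and Ramdas (2026) dispense with censoring for unnormalized weights that are non-increasing in the p-values. Li and Zhang (2023) combine cross-fitting with e-values. AdaPT (Lei and Fithian, 2018) also needs independence.

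Under dependence, Fithian and Lei (2022) calibrate against a model for the joint distribution. Oh (2026) certifies a Gaussian dependence regime for learned weights and otherwise falls back on BY. Guo and Sarkar (2020) and Heesen and Janssen (2015) control the FDR for independent blocks, with restrictions on the dependence inside each block. Nguyen and Fithian (2025) allow arbitrary dependence along the edges of a known graph and aim at sparse graphs. Two equal folds correspond to two cliques of size $m/2$.

For unrestricted dependence, BY has been improved uniformly by Xu et al. (2025) and Ramdas (2026). Theorem 4 below shows that no procedure valid in that generality can have the power guarantee obtained here.

### 1.3 Outline

Section 2 defines IHW-Cal and proves FDR control. Section 3 explains how to learn the calibration and studies power. Section 4 gives lower bounds for all procedures. Section 5 traces the ingredients to earlier work, and Section 6 discusses limitations. The remaining proofs are in the Supplement.

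## 2 Cross-weighted and cross-calibrated multiple testing

Let $\mathscr H_0\subset[m]$ be the set of true nulls. A rejection set $\mathcal R$ has $\mathrm{FDP}(\mathcal R)=|\mathcal R\cap\mathscr H_0|/(|\mathcal R|\vee1)$, and the FDR is the expectation of this ratio. Power is the expected fraction of alternatives that are rejected, with $0/0=0$. We fix $\alpha\in(0,1)$ and condition on the partition.

Write $m_\ell=|I_\ell|$ and $Q_i=P_i/W_i$, with $0/0=0$ and $p/0=\infty$ for $p>0$. Put

$$R_\ell(t)=\#\{i\in I_\ell:Q_i\le t\},\qquad R(t)=\sum_\ell R_\ell(t).$$

**Definition 1 (Weighted BH).** The threshold and rejection set at level $\beta>0$ are

$$T(\beta)=\max\{t\ge0:\ t\le\beta R(t)/m\},\qquad \mathcal B(\beta)=\{i:Q_i\le T(\beta)\}.$$

The sets $\mathcal B(\beta)$ increase with $\beta$, and $|\mathcal B(\beta)|=mT(\beta)/\beta$. Uncensored IHW-BH rejects $\mathcal B(\alpha)$. The censored procedure with the same weights rejects a subset of it. IHW-BY rejects $\mathcal B(\alpha/h_m)$.

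**Definition 2 (e-BH; Wang and Ramdas, 2022).** Given scores $E_i\ge0$, a set $\mathcal R$ is *self-consistent* if $E_i\ge m/(\alpha|\mathcal R|)$ for all $i\in\mathcal R$. A union of self-consistent sets is self-consistent, and e-BH rejects the largest one.

In particular, when $T(\beta)>0$, e-BH rejects all of $\mathcal B(\beta)$ provided that

$$\alpha\,T(\beta)\,E_i\ge\beta\quad\text{for all }i\in\mathcal B(\beta).\tag{1}$$

A *calibrator* is a non-increasing function $\varphi:[0,\infty)\to[0,\infty)$ with $\int_0^\infty\varphi\le1$. We set $\varphi(\infty)=0$. For example, e-BH with scores $\varphi^{\rm BY}(Q_i)$ is weighted BY, where

$$\varphi^{\rm BY}(t)=\frac{m\,\mathbf 1(t\le\alpha/h_m)}{\alpha\,(\lceil tmh_m/\alpha\rceil\vee1)} .$$

### 2.1 Example: Window calibrators

Suppose that we expect the BH threshold to lie in a window $[ce^{-\varepsilon},ce^{\varepsilon}]$. The function

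$$\varphi_{c,\varepsilon}(t)=\frac{\mathbf 1(t\le ce^{\varepsilon})}{(1+2\varepsilon)\,(t\vee ce^{-\varepsilon})}\tag{2}$$

is a calibrator, and $t\varphi_{c,\varepsilon}(t)=1/(1+2\varepsilon)$ throughout the window. Condition (1) immediately gives the following.

**Proposition 1.** Let $\beta=\alpha/(1+2\varepsilon)$, and suppose that $E_i\ge\varphi_{c_\ell,\varepsilon}(Q_i)$ for $i\in I_\ell$, where $c_\ell>0$. If $T(\beta)\in[c_\ell e^{-\varepsilon},c_\ell e^\varepsilon]$ for all $\ell$, then e-BH rejects all of $\mathcal B(\beta)$.

Thus predicting the threshold within a factor of two already replaces $h_m$ by $1+2\log2\approx2.39$.

### 2.2 IHW-Cal: A family of multiple testing procedures

Let $\mathcal F_\ell$ be the $\sigma$-field generated by all covariates, the p-values outside $I_\ell$, and any independent randomness used by the learner.

**Specification 1 (Honest weighting and calibration).** For each $\ell$, the following are $\mathcal F_\ell$-measurable:

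- weights $W_i\ge0$, $i\in I_\ell$, with $\sum_{i\in I_\ell}W_i=m_\ell$;
- a calibrator $\varphi_\ell$;
- a number $\lambda_\ell\in[0,\alpha)$.

The first item is the honesty condition of IH. Within fold $\ell$, compute

$$A_\ell=\frac1{m_\ell}\sum_{i\in I_\ell}W_i\mathbf 1(P_i\le\lambda_\ell),\qquad \hat\pi_\ell=\frac{1-A_\ell}{1-\lambda_\ell/\alpha}.$$

For finite $t$ with $R_\ell(t)\ge1$, define

$$\psi_\ell(t)=\min\left\{\frac{\varphi_\ell(t)}{\hat\pi_\ell},\ \Big(1-\frac{\lambda_\ell}\alpha\Big)\varphi_\ell(t)+\frac{A_\ell\,m_\ell}{\alpha R_\ell(t)}\right\},\tag{3}$$

omitting the first entry if $\hat\pi_\ell=0$. The function $\psi_\ell$ is non-increasing.

**Definition 3 (IHW-Cal).** Apply e-BH to the scores $E_i=\psi_\ell(Q_i)$, $i\in I_\ell$, with $E_i=0$ when $Q_i=\infty$.

The statistic $\hat\pi_\ell$ is a weighted null-proportion estimator in the style of Storey, Taylor and Siegmund (2004), with $1-\lambda_\ell/\alpha$ in place of $1-\lambda_\ell$. The second entry of (3) is a convex combination of the first entry and $m_\ell/(\alpha R_\ell(t))$, with coefficients $1-A_\ell$ and $A_\ell$. The latter quantity is the e-BH cutoff when all folds reject at the same rate. The second entry therefore only restricts a fold that contributes more than its share of the discoveries.

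### 2.3 Finite-sample FDR control with cross-calibration under dependence

**Assumption 1.** For every $\ell$, every $i\in\mathscr H_0\cap I_\ell$ and every $u\in[0,1]$, we have $\mathbb P[P_i\le u\mid\mathcal F_\ell]\le u$.

This holds if the folds are independent and each null p-value is super-uniform and independent of the covariates. It is implied by either of Assumptions 1 and 2 of IH.

**Theorem 1 (IHW-Cal controls the FDR).** Under Assumption 1 and Specification 1,

$$\mathbb E\Big[\max_{\mathcal R\text{ self-consistent}}\mathrm{FDP}(\mathcal R)\Big]\le\alpha .$$

In particular, IHW-Cal controls the FDR at level $\alpha$.

*Proof.* We first construct one e-value per fold. Fix $\ell$, let $N=\mathscr H_0\cap I_\ell$, and drop the subscript $\ell$ from $\varphi,\psi,\lambda,A$. Define

$$\rho=\frac1{m_\ell}\sum_{i\in N}W_i,\qquad a=\frac1{m_\ell}\sum_{i\in N}W_i\mathbf 1(P_i\le\lambda),\qquad S=\frac{1-\lambda/\alpha}{m_\ell}\sum_{i\in N}\varphi(Q_i)+\frac a\alpha .$$

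For $i\in N$ we have $\mathbb P[Q_i\le t\mid\mathcal F_\ell]\le W_it$. Each level set $\{\varphi>y\}$ is empty or an interval starting at zero. Integrating over $y$ gives $\mathbb E[\varphi(Q_i)\mid\mathcal F_\ell]\le W_i\int\varphi\le W_i$. Hence

$$\mathbb E[S\mid\mathcal F_\ell]\le(1-\lambda/\alpha)\rho+\lambda\rho/\alpha=\rho .$$

Put $e_\ell=S/\rho$ if $\rho>0$ and $e_\ell=0$ otherwise. Since $\rho$ is $\mathcal F_\ell$-measurable, $\mathbb E[e_\ell]\le1$.

Let $V_\ell(t)=\#\{i\in N:Q_i\le t\}$. We claim that, almost surely,

$$V_\ell(t)\,\psi(t)\le m_\ell\,e_\ell\quad\text{for all finite }t\text{ with }R_\ell(t)\ge1.\tag{4}$$

If $\rho=0$, then almost surely $Q_i=\infty$ for all $i\in N$, and (4) holds. Suppose that $\rho>0$, and consider the inequality

$$\psi(t)(1-A+x)\le\Big(1-\frac\lambda\alpha\Big)\varphi(t)+\frac{x\,m_\ell}{\alpha R_\ell(t)}.$$

It holds at $x=0$ by the first entry of (3), or trivially if $A=1$. It holds at $x=A$ by the second entry. Both sides are affine in $x$, so it holds at $x=a\in[0,A]$.

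The nulls with $P_i>\lambda$ have total weight at most $m_\ell(1-A)$, so $\rho\le1-A+a$. Multiply the inequality at $x=a$ by $V_\ell(t)$. Using $V_\ell(t)\varphi(t)\le\sum_{i\in N}\varphi(Q_i)$ and $V_\ell(t)\le R_\ell(t)$, we obtain $V_\ell(t)\psi(t)\rho\le m_\ell S$. This proves (4).

Now let $\mathcal R$ be self-consistent. If $\mathcal R\cap N$ is not empty, let $j$ be an element of it with the largest $Q_j$. By (4),

$$|\mathcal R\cap N|\le V_\ell(Q_j)\le\frac{m_\ell e_\ell}{E_j}\le\alpha|\mathcal R|\frac{m_\ell}m e_\ell .$$

Summing over folds gives $\mathrm{FDP}(\mathcal R)\le\alpha\sum_\ell(m_\ell/m)e_\ell$. The right side does not depend on $\mathcal R$ and has expectation at most $\alpha$. ∎

If $\lambda_\ell=0$, then $E_i\ge\varphi_\ell(Q_i)$. Taking $\varphi_\ell=\varphi^{\rm BY}$ shows that Theorem 1 contains Theorem 4 of IH.

## 3 Learning powerful calibrators

We predict the threshold for each fold by running weighted BH on its complement.

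> **Algorithm 1 (Default calibration).** For each fold $\ell$:
>
> 1. Give the hypotheses $j\notin I_\ell$ non-negative, $\mathcal F_\ell$-measurable *pilot weights* $\tilde W_j$ that average to one. The default is to evaluate the weight function already fitted for fold $\ell$ at $X_j$ and rescale.
> 2. *Basic version, with parameter $\varepsilon>0$.* Set $\lambda_\ell=0$, $\tilde\pi_\ell=1$ and $\varepsilon_\ell=\varepsilon$.
>
>    *Adaptive version, with parameter $\theta\in(0,1)$.* Let $\tilde A_\ell(u)$ be the average of $\tilde W_j\mathbf 1(P_j\le u)$ over $j\notin I_\ell$. Let $\lambda_\ell$ minimize $(1-\tilde A_\ell(u))/(1-u/\alpha)$ over $u\in[0,\alpha/2]$, and let $\tilde\pi_\ell$ be the minimum. Set $\varepsilon_\ell=\theta(1/\tilde\pi_\ell-1)/2$.
> 3. Let $c_\ell$ be the weighted BH threshold of the pilot pairs $(P_j,\tilde W_j)_{j\notin I_\ell}$ at level $\alpha/\{\tilde\pi_\ell(1+2\varepsilon_\ell)\}$. Set $\varphi_\ell=\varphi_{c_\ell,\varepsilon_\ell}$.
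>
> If $\tilde\pi_\ell=0$ or $c_\ell=0$, use $\lambda_\ell=0$ and $\varphi_\ell=\varphi^{\rm BY}$ instead.

Both versions satisfy Specification 1. The further assumptions of this section are needed only for power.

### 3.1 Power asymptotics with two or more folds

**Assumption 2 (Similar folds).** The number $K\ge2$ is fixed as $m\to\infty$. There is a random pair $(P,W)$, with $W\ge0$ and $\mathbb E[W]=1$, such that:

(a) For each $\ell$, the empirical distribution of $(P_i,W_i)_{i\in I_\ell}$ and that of the pilot pairs converge weakly, in probability, to the law of $(P,W)$.

(b) The function $F(u\mid w)=\mathbb P[P\le u\mid W=w]$ is concave on $[0,1]$, with $F(0\mid w)=0$ and $F(u\mid w)<1$ for $u<1$.

(c) The function $A(u)=\mathbb E[W\mathbf 1(P\le u)]$ satisfies $\sigma:=\lim_{u\downarrow0}A(u)/u>1/\alpha$.

Part (a) requires no rate of convergence and allows, for example, ergodic dependence within folds. Part (c) asks for detectable signal: if $\sigma<1/\alpha$, IHW-BH makes only $o_{\mathbb P}(m)$ discoveries.

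**Theorem 2 (IHW-Cal asymptotically dominates IHW-BH).** Under Assumption 2, define

$$\pi^*=\min_{0\le u\le\alpha/2}\frac{1-A(u)}{1-u/\alpha},\qquad\beta^*=\frac{\alpha}{\theta+(1-\theta)\pi^*}.$$

Then $\beta^*>\alpha$, and the rejection set $\mathcal R$ of adaptive IHW-Cal satisfies

$$\mathbb P[\mathcal R\supseteq\mathcal B(\beta)]\to1\qquad\text{for every }\beta<\beta^* .$$

Moreover, there is $c>0$ such that, with probability tending to one, $\mathcal R$ contains $\mathcal B(\alpha)$ and at least $cm$ further hypotheses.

Under the same assumption, IHW-BY makes $o_{\mathbb P}(m)$ discoveries, because its threshold tends to zero.

Theorem 2 covers the setting of Proposition 1(c) of IH, whose conditions include the following. The pairs $(P_i,X_i)$ are i.i.d. with

$$\mathbb P[P_i\le u\mid X_i=x]=\pi_0(x)u+(1-\pi_0(x))F_{\rm alt}(u\mid x),$$

where $F_{\rm alt}(\cdot\mid x)$ is strictly concave and vanishes at zero. For some $u'>0$ and $\alpha'<\alpha$, the conditional distribution function is at least $u'/\alpha'$ at $u'$ for all $x$. The ratios $m_\ell/m$ have limits in $(0,1)$. Finally, the fitted weight functions converge uniformly in probability to a function $W^*$ with $\mathbb E[W^*(X_i)]=1$.

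**Corollary 1.** In this setting, Assumption 2 holds with the default pilot weights. The lower limit of the power of adaptive IHW-Cal strictly exceeds the limiting power of IHW-BH.

### 3.2 Finite-sample power with sparse signals

The next bound depends on the number of discoveries, however small their proportion may be.

**Theorem 3.** Use basic IHW-Cal with $\varepsilon\le1$, and put $\beta=\alpha/(1+2\varepsilon)$. Assume the following.

- The pairs $(P_i,X_i)$ have a common law and can be split into $D$ classes, each consisting of jointly independent pairs.
- For a fixed function $W^*\ge0$, the function $G(t)=\mathbb P[P_i\le tW^*(X_i)]$ is concave on $[0,\infty)$.
- There are $t^*>0$ and $\kappa\in(0,1]$ with $t^*=\beta G(t^*)$ and $G(t^*/2)\ge(1+\kappa)G(t^*)/2$.

Let $r=mG(t^*)$ and $\xi=1-\max_\ell m_\ell/m$. Let $\Omega$ be the event that all weights and pilot weights are within a factor $e^{\kappa\varepsilon/8}$ of the corresponding $W^*(X_i)$. Then

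$$\mathbb P[\mathcal R\not\supseteq\mathcal B(\beta)]\le\mathbb P[\Omega^c]+\frac{18(K+1)}{\kappa\varepsilon}\exp\Big(-\frac{\xi\kappa^2\varepsilon^2r}{72D}\Big).$$

Here $r$ is the population number of discoveries. For $r\ge2$ and $\delta\le1/r$, the last term is at most $\delta$ when

$$\varepsilon=C\sqrt{D\log(1/\delta)/r}\le1,\tag{5}$$

with $C$ depending only on $K,\xi,\kappa$. If the weights are estimated to this accuracy, the factor $h_m$ is replaced by $1+2\varepsilon$, whatever the size of $m$.

### 3.3 Extension to many folds

Theorem 2 of IH adds Storey's estimator to IHW-BH. With tuning parameter $\tau\in(0,1)$, the resulting procedure, IHW-Storey, has limiting level $\alpha/\pi_\tau$, where $\pi_\tau=(1-A(\tau))/(1-\tau)$. This level can be approached under Assumption 1 when the number of folds grows, however slowly.

Take weights and calibrators $\varphi_1,\varphi_2$ that are honest for the coarse partition $(I_1,I_1^c)$. Put

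$$\gamma_1=\frac{m_1}m,\qquad Y_\ell=\sum_{i\in I_\ell}W_i\mathbf 1(P_i>\tau),\qquad M=\max_{\ell\ge2}\sum_{i\in I_\ell}W_i .$$

Use the scores $E_i=\gamma_1^{-1/2}\varphi_1(Q_i)$ for $i\in I_1$. For $i\in I_\ell$ with $\ell\ge2$, use

$$E_i=U_\ell\,\varphi_2(Q_i),\qquad U_\ell=\frac{(1-\sqrt{\gamma_1})(1-\tau)m}{M+\sum_{k\notin\{1,\ell\}}Y_k}.$$

**Proposition 2.** (a) Under Assumption 1 for $I_1,\dots,I_K$, e-BH with these scores controls the FDR at level $\alpha$.

(b) Suppose that $\max_\ell m_\ell/m\to0$ and that Assumption 2 holds for the coarse partition. Then $0<\pi_\tau<1$. Fix $\varepsilon>0$ with $1+2\varepsilon<1/\pi_\tau$. Obtain $\varphi_1,\varphi_2$ from step 3 of Algorithm 1, with $\varepsilon_\ell=\varepsilon$ and $\tilde\pi_\ell=(1-\tilde A_\ell(\tau))/(1-\tau)$. Then $\mathbb P[\mathcal R\supseteq\mathcal B(\beta)]\to1$ for every $\beta<\alpha/\{\pi_\tau(1+2\varepsilon)\}$.

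## 4 Limits of multiple testing with independent folds

In this section there are no covariates and all weights equal one. Call a procedure, possibly randomized, *valid* if it controls the FDR at level $\alpha$ whenever the folds are independent and the null p-values are super-uniform. For $K=1$, this means validity under arbitrary dependence.

Rejecting everything with probability $\alpha$ is always valid. With one fold, no procedure can guarantee more asymptotic power than this, even over models in which BH has full power.

**Theorem 4 (One fold does not suffice).** For every $\alpha\in(0,1)$ and $\zeta>0$, there are finitely many i.i.d. two-groups models, each satisfying Assumption 2(b, c), such that:

(a) the power of BH at level $\alpha$ tends to one in each model;

(b) every sequence of procedures that is valid for $K=1$ satisfies

$$\limsup_{m\to\infty}\ \min_{\text{models}}\mathrm{Power}\le\alpha+\zeta .$$

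By Theorem 2, IHW-Cal with two equal folds has power tending to one in all these models.

The second result shows that the order in (5) cannot be improved, already for independent p-values.

**Theorem 5 (The loss for sparse signals is unavoidable).** Fix $\alpha\le1/4$ and $K\ge2$, and let the folds have equal size. There are $c,C>0$, depending only on $\alpha$ and $K$, with the following property. Suppose that $C\le r\le m^{2/3}$ and $e^{-r}\le\delta\le r^{-C}$. Let the p-values be i.i.d. with mass $r/m$ at zero, density $2$ on $(0,2r/m]$, and constant density on $(2r/m,1]$. If a valid procedure rejects all of $\mathcal B(\beta)$ with probability at least $1-\delta$, then

$$\beta\le\alpha\Big(1-c\sqrt{\log(1/\delta)/r}\Big).$$

For $\beta\le\alpha$, this model satisfies the conditions of Theorem 3 with $D=1$, $\kappa=1/2$ and $\mathbb P[\Omega]=1$. Its population number of discoveries lies between $r$ and $2r$.

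## 5 Further relations to previous work

### 5.1 Reshaping functions and e-values

Blanchard and Roquain (2008) generalized BY to a family of reshaping functions, indexed by a prior on the number of discoveries. The window (2) is a continuous analogue of a truncated BY prior. Calibrators are studied by Vovk and Wang (2021). With $\lambda_\ell=0$, Theorem 1 is essentially a conditional application of the e-BH guarantee for compound e-values (Wang and Ramdas, 2022; Ignatiadis, Wang and Ramdas, 2024). The contributions here are the correction (3), the proof that out-of-fold calibration overtakes IHW-BH, and the lower bounds.

### 5.2 Closure and null-proportion adaptivity

Dividing by the unknown null weight $\rho$ follows the e-closure principle of Xu et al. (2025). Formula (3) is an explicit shortcut for one family of local e-values. The unweighted ratio $(1-A(u))/(1-u/\alpha)$ appears in the analysis of Simes-based closed testing by Goeman et al. (2019). Blanchard and Roquain (2009) gave earlier adaptive procedures under arbitrary dependence. Goeman (2026) uses closure to improve BH under positive dependence.

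The term $M$ in Section 3.3 follows the block correction of Guo and Sarkar (2020). Its analysis uses the leave-one-out view of Zhao and Zhou (2024) and Ignatiadis, Wang and Ramdas (2026). Guo and Rao (2008) showed that the factor $h_m$ is sharp for BH itself, whereas Theorem 4 concerns all procedures.

## 6 Discussion

Two independent folds give finite-sample FDR control with asymptotically more power than IHW-BH, without censoring and without a model for the dependence inside the folds.

The comparison holds with high probability, not for every dataset, and it needs folds that resemble each other. A badly placed window can lose all discoveries. As a safeguard, one can set $\lambda_\ell=0$ and use the calibrator $(1-\eta)\varphi_{c_\ell,\varepsilon}(t)+\varphi^{\rm BY}(t/\eta)$ with $\eta\in(0,1)$. This always retains IHW-BY at level $\eta\alpha$, and it multiplies the level in Proposition 1 by $1-\eta$.

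The gain over IHW-BH is small when discoveries are rare. For fixed $K$, IHW-Storey may remain more powerful when its stronger assumptions hold. Our results are theoretical, and the choice of $\theta$ or $\varepsilon$ at moderate $m$ needs numerical study.

## References

Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. *J. R. Stat. Soc. B* 57, 289–300.

Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. *Ann. Statist.* 29, 1165–1188.

Blanchard, G. and Roquain, E. (2008). Two simple sufficient conditions for FDR control. *Electron. J. Stat.* 2, 963–992.

Blanchard, G. and Roquain, E. (2009). Adaptive false discovery rate control under independence and dependence. *J. Mach. Learn. Res.* 10, 2837–2871.

Fithian, W. and Lei, L. (2022). Conditional calibration for false discovery rate control under dependence. *Ann. Statist.* 50, 3091–3118.

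Goeman, J. (2026). A uniform improvement of the Benjamini–Hochberg procedure via e-closure. arXiv:2606.01854.

Goeman, J., Meijer, R., Krebs, T. and Solari, A. (2019). Simultaneous control of all false discovery proportions in large-scale multiple hypothesis testing. *Biometrika* 106, 841–856.

Guo, W. and Rao, M. B. (2008). On control of the false discovery rate under no assumption of dependency. *J. Statist. Plann. Inference* 138, 3176–3188.

Guo, W. and Sarkar, S. (2020). Adaptive controls of FWER and FDR under block dependence. *J. Statist. Plann. Inference* 208, 13–24.

Heesen, P. and Janssen, A. (2015). Inequalities for the false discovery rate (FDR) under dependence. *Electron. J. Stat.* 9, 679–716.

Ignatiadis, N. and Huber, W. (2021). Covariate powered cross-weighted multiple testing. *J. R. Stat. Soc. B* 83, 720–751. arXiv:1701.05179.

Ignatiadis, N., Wang, R. and Ramdas, A. (2024). Asymptotic and compound e-values: multiple testing and empirical Bayes. arXiv:2409.19812.

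Ignatiadis, N., Wang, R. and Ramdas, A. (2026). Tiny but uniform improvements of adaptive BH procedures via compound e-values. arXiv:2603.21424.

Janson, S. (2004). Large deviations for sums of partly dependent random variables. *Random Structures Algorithms* 24, 234–248.

Lei, L. and Fithian, W. (2018). AdaPT: an interactive procedure for multiple testing with side information. *J. R. Stat. Soc. B* 80, 649–679.

Li, G. and Zhang, X. (2023). A general framework for multiple testing via e-value aggregation and data-dependent weighting. arXiv:2312.02905.

Nguyen, D. T. and Fithian, W. (2025). Controlling the false discovery rate under a non-parametric graphical dependence model. arXiv:2506.24126.

Oh, S. (2026). Certifying a sufficient Gaussian dependence regime for learned weighted FDR control. arXiv:2611.33892.

Ramdas, A. (2026). Anchored multiple testing: a transparent use of e-closure to improve FDR procedures. arXiv:2610.11279.

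Storey, J., Taylor, J. and Siegmund, D. (2004). Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: a unified approach. *J. R. Stat. Soc. B* 66, 187–205.

Vovk, V. and Wang, R. (2021). E-values: calibration, combination and applications. *Ann. Statist.* 49, 1736–1754.

Wang, R. and Ramdas, A. (2022). False discovery rate control with e-values. *J. R. Stat. Soc. B* 84, 822–852.

Xu, Z., Solari, A., Fischer, L., de Heide, R., Ramdas, A. and Goeman, J. (2025). Bringing closure to false discovery rate control: a general principle for multiple testing. arXiv:2509.02517.

Zhao, H. and Zhou, H. (2024). τ-censored weighted Benjamini–Hochberg procedures under independence. *Biometrika* 111, 479–496.

## Supplement S1: Proofs for the power asymptotics

All limits of random quantities in this section are in probability.

### S1.1 A preliminary lemma

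**Lemma 1.** Under Assumption 2, let $G(t)=\mathbb P[P\le tW]$.

(a) For each $\ell$, $R_\ell(t)/m_\ell\to G(t)$ uniformly on bounded intervals, and $m_\ell^{-1}\sum_{i\in I_\ell}W_i\mathbf 1(P_i\le u)\to A(u)$ uniformly on $[0,1]$. The same holds for the pilots.

(b) For $\beta>1/\sigma$, the equation $t=\beta G(t)$ has a unique positive solution $t(\beta)$, which is continuous and strictly increasing in $\beta$. If random levels $\beta_m$ tend to $\beta$, then $T(\beta_m)\to t(\beta)$. The same holds for the pilot thresholds.

(c) $G(t)>G(t(\alpha))$ for all $t>t(\alpha)$.

*Proof.* (a) By Assumption 2(b), $F(\cdot\mid w)$ is continuous and strictly increasing on $[0,1]$. The sets $\{p=tw\}$ and $\{p=u\}$ therefore have probability zero, and $G$ and $A$ are continuous. Weak convergence gives the first limit for each $t$. It gives the second limit for each $u$ after the weights are truncated at a constant $C$. Because the weights average to one, the truncation error is at most

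$$\frac1{m_\ell}\sum_{i\in I_\ell}(W_i-C)_+=1-\frac1{m_\ell}\sum_{i\in I_\ell}(W_i\wedge C)\to\mathbb E[(W-C)_+].\tag{6}$$

This limit vanishes as $C\to\infty$. Uniformity follows from monotonicity and the continuity of the limits. The pilots are treated identically.

(b) Extend $F(\cdot\mid w)$ by the value one to the right of $1$. Then $G(t)=\mathbb E[F(tW\mid W)]$ is concave and bounded, with $G(0)=0$. By monotone convergence, both $G(t)/t$ and $A(t)/t$ tend to $\mathbb E[WF'(0+\mid W)]=\sigma$ as $t\downarrow0$, where $0\cdot\infty=0$.

The ratio $G(t)/t$ is continuous and non-increasing, and tends to zero at infinity. If it takes the same value at two points, concavity forces $G$ to be linear up to the larger point, so that value is $\sigma$. The ratio is therefore strictly decreasing wherever it is below $\sigma$. This proves the claims about $t(\beta)$.

It also shows that $\beta G(t)-t$ is positive on $(0,t(\beta))$ and negative beyond $t(\beta)$. Since $T(\beta)\le\beta$, part (a) gives $T(\beta)\to t(\beta)$. Random levels are handled by the monotonicity of $T(\cdot)$ and the continuity of $t(\cdot)$.

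(c) Let $q=\mathbb P[W>0]$. Then $G\le q$, so $t(\alpha)\le\alpha q$. Since $\mathbb E[W\mid W>0]=1/q$, the event $\{0<W\le1/q\}$ has positive probability. On this event $t(\alpha)W\le\alpha<1$, and so $F(tW\mid W)>F(t(\alpha)W\mid W)$ for $t>t(\alpha)$. ∎

### S1.2 Proof of Theorem 2

Assumption 2(b) gives $A(\alpha/2)<1$, so $\pi^*>0$. Assumption 2(c) gives $A(u)>u/\alpha$ for small $u>0$, so $\pi^*<1$. Hence $\beta^*>\alpha$.

By Lemma 1(a), both the pilot version and the in-fold version of $u\mapsto(1-A(u))/(1-u/\alpha)$ converge to this function uniformly on $[0,\alpha/2]$. Consequently $\tilde\pi_\ell\to\pi^*$ and $\hat\pi_\ell\to\pi^*$, whether or not $\lambda_\ell$ converges. It follows that

$$\varepsilon_\ell\to\varepsilon^*:=\frac\theta2\Big(\frac1{\pi^*}-1\Big)>0,\qquad\frac{\alpha}{\tilde\pi_\ell(1+2\varepsilon_\ell)}\to\beta^*,\qquad c_\ell\to t(\beta^*).$$

The sets $\mathcal B(\beta)$ are nested. It therefore suffices to treat $\beta\in(\alpha,\beta^*)$ so close to $\beta^*$ that $t(\beta)>t(\beta^*)e^{-\varepsilon^*}$. Then $T=T(\beta)$ lies in all $K$ windows with probability tending to one. Hence

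$$u_\ell:=\frac{\alpha T\varphi_\ell(T)}{\hat\pi_\ell}\to\beta^*,\qquad v_\ell:=\frac{m_\ell T}{R_\ell(T)}\to\frac{t(\beta)}{G(t(\beta))}=\beta .$$

By (3),

$$\alpha T\psi_\ell(T)-\beta=\min\big\{u_\ell-\beta,\ (1-A_\ell)(u_\ell-\beta)+A_\ell(v_\ell-\beta)\big\}.$$

Since $1-A_\ell\ge\hat\pi_\ell/2\to\pi^*/2>0$, both entries are positive with probability tending to one. For $i\in I_\ell\cap\mathcal B(\beta)$ we have $E_i\ge\psi_\ell(T)$. Thus (1) holds, and $\mathcal R\supseteq\mathcal B(\beta)$.

Finally, $(|\mathcal B(\beta)|-|\mathcal B(\alpha)|)/m\to G(t(\beta))-G(t(\alpha))$, which is positive by Lemma 1(c). ∎

### S1.3 Proof of Corollary 1

Uniform convergence of the fitted functions and the law of large numbers show that the rescaling constants tend to one. Hence the average of $|W_i-W^*(X_i)|$ tends to zero in each fold, and likewise in each pilot. This gives Assumption 2(a) with $W=W^*(X)$. The properties in (b) hold given $X$ and are preserved by mixing. Concavity gives $\sigma\ge A(u')/u'\ge1/\alpha'$, which proves (c).

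Apply the argument of Lemma 1(a) to the alternatives alone. The number of alternatives with $Q_i\le t$, divided by $m$, converges uniformly on bounded intervals to

$$G_1(t)=\mathbb E\big[(1-\pi_0(X))F_{\rm alt}(tW^*(X)\wedge1\mid X)\big].$$

By bounded convergence, the power of $\mathcal B(\beta)$ tends to $G_1(t(\beta))/\mathbb E[1-\pi_0(X)]$ for $\beta\ge\alpha$.

The assumptions force $\pi_0(x)<1$ and make $F_{\rm alt}(\cdot\mid x)$ strictly increasing. The proof of Lemma 1(c) therefore gives $G_1(t(\beta))>G_1(t(\alpha))$ for $\beta>\alpha$. Now apply Theorem 2 with any $\beta\in(\alpha,\beta^*)$. ∎

### S1.4 Proof of Proposition 2

(a) Self-consistency gives $\mathrm{FDP}\le(\alpha/m)\sum_{i\in\mathscr H_0}E_i$. It suffices to bound the expectation of this sum by $m$. As in the proof of Theorem 1, fold 1 contributes at most $\gamma_1^{-1/2}m_1=\sqrt{\gamma_1}\,m$.

For $\ell\ge2$, the weights outside $I_1$, the calibrator $\varphi_2$ and the factor $U_\ell$ are $\mathcal F_\ell$-measurable. Assumption 1 gives $\mathbb E[Y_\ell\mid\mathcal F_\ell]\ge(1-\tau)\sum_{i\in\mathscr H_0\cap I_\ell}W_i$. Since $Y_\ell\le M$,

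$$\sum_{i\in\mathscr H_0\cap I_\ell}\mathbb E[E_i]\le\mathbb E\Big[U_\ell\sum_{i\in\mathscr H_0\cap I_\ell}W_i\Big]\le\frac{\mathbb E[U_\ell Y_\ell]}{1-\tau}\le(1-\sqrt{\gamma_1})\,m\,\mathbb E\Big[\frac{Y_\ell}{\sum_{k\ge2}Y_k}\Big],$$

with $0/0=0$. These bounds sum to at most $(1-\sqrt{\gamma_1})m$.

(b) The function $A$ is concave, with $A(0)=0$, $A(1)=1$ and initial slope greater than one. Together with Assumption 2(b), this gives $\tau<A(\tau)<1$, so $0<\pi_\tau<1$.

For any $C$ we have $M\le C\max_\ell m_\ell+\sum_{i\notin I_1}(W_i-C)_+$. By (6), $M/m\to0$. Lemma 1(a) then gives $U_\ell\to1/\pi_\tau$ uniformly in $\ell\ge2$, while $\gamma_1^{-1/2}\to\infty$.

Put $\beta'=\alpha/\{\pi_\tau(1+2\varepsilon)\}>\alpha$. Both window centres tend to $t(\beta')$. For $\beta<\beta'$ close enough to $\beta'$, the threshold $T(\beta)$ lies in both windows with probability tending to one. Then $\alpha T(\beta)E_i\ge\beta'-o_{\mathbb P}(1)$ uniformly over $i\in\mathcal B(\beta)$, and (1) applies. Smaller levels follow by nesting. ∎

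## Supplement S2: Proof of the finite-sample power bound

**Lemma 2.** Let $Q_1^*,\dots,Q_n^*$ split into $D$ classes, each consisting of jointly independent variables. Suppose that the average $G$ of their distribution functions is concave on $[0,\infty)$. Let $\beta,t^*,\kappa$ satisfy the third condition of Theorem 3, and put $\mu=nG(t^*)$. Fix $x\in(0,1/2]$ and put $d=\kappa x$. Outside an event of probability at most

$$\frac9d\exp\Big(-\frac{\mu d^2}{18D}\Big),$$

the following holds. For all $Q_i\in[e^{-d/4}Q_i^*,e^{d/4}Q_i^*]$, the level-$\beta$ BH threshold $T$ of $Q_1,\dots,Q_n$ satisfies $|\log(T/t^*)|\le x$.

*Proof.* Put $g(y)=G(yt^*)/G(t^*)$ and $N(y)=\#\{i:Q_i^*\le yt^*\}$, so that $\mathbb E[N(y)]=\mu g(y)$. The ratio $T/t^*$ is the largest $y$ with $\#\{i:Q_i\le yt^*\}\ge y\mu$. This count lies between $N(ye^{-d/4})$ and $N(ye^{d/4})$.

By concavity, $g(y)/y$ is non-increasing. Also by concavity, $g(y)\ge\kappa+(1-\kappa)y$ on $[1/2,1]$, and the reverse inequality holds on $[1,\infty)$.

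Let $N$ be one of the counts and $\nu$ its mean. Hölder's inequality over the classes, as in Janson (2004), gives $\mathbb E[e^{sN}]\le\exp\{\nu(e^{Ds}-1)/D\}$ for all real $s$. The Poisson Chernoff bounds follow:

$$\mathbb P[N\le k]\le e^{-(\nu-k)^2/(2D\nu)}\quad(k\le\nu),\qquad\mathbb P[N\ge k]\le e^{-(k-\nu)^2/(2Dk)}\quad(k\ge\nu).\tag{7}$$

Write $z=\mu d^2/(18D)$.

*Lower deviation.* Put $y=e^{-x}\ge0.6$. Then

$$g(ye^{-d/4})\ge e^{-d/4}(1+d)y\ge(1+d/2)y.$$

If $T<yt^*$, then $N(ye^{-d/4})<y\mu$. By (7), this has probability at most $\exp\{-y\mu d^2/(10D)\}\le e^{-z}$.

*Upper deviation.* Put $y_j=e^{x+jd/8}$ for $j\ge0$. If $T>e^xt^*$, then $N(y_je^{3d/8})\ge y_j\mu$ for some $j$. Since $1-e^{-x}\ge3x/4$,

$$g(y_je^{3d/8})\le e^{3d/8}(1-3d/4)y_j\le e^{-3d/8}y_j\le(1-d/3)y_j .$$

By (7), the $j$th event has probability at most $e^{-zy_j}\le e^{-z(1+jd/8)}$. These probabilities sum to at most $e^{-z}\{1+8/(zd)\}$.

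If $z\ge1$, the two deviations together have probability at most $(2+8/d)e^{-z}\le(9/d)e^{-z}$. If $z<1$, the claimed bound exceeds one. ∎

*Proof of Theorem 3.* Apply Lemma 2, with $Q_i^*=P_i/W^*(X_i)$ and $x=\varepsilon/2$, to the full sample and to each of the $K$ pilots. In each case $\mu\ge\xi r$. On $\Omega$, and outside the $K+1$ exceptional events, $T(\beta)$ and all $c_\ell$ lie within a factor $e^{\varepsilon/2}$ of $t^*$. So $T(\beta)$ lies in every window, and Proposition 1 applies. ∎

## Supplement S3: Proofs of the lower bounds

### S3.1 Imitating independent data

Both proofs construct dependent p-values that are independent given a hidden label.

**Lemma 3.** Let $J$ be uniform on a finite set, and let $\rho\in(0,1)$. For each $j$, let $F_j$ be a distribution on $[0,1]$, and let $g_j\ge0$ satisfy $g_j(u)\,du\le F_j(du)$ and $\int_0^1g_j=\rho$. Assume that

$$\int_0^t\mathbb E[g_J(u)]\,du\le\rho t\quad\text{for all }t\in[0,1].\tag{8}$$

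If $K\ge2$, let $F_0$ be a further distribution with $\rho\,du\le F_0(du)$. Given $J$, draw independent p-values from $F_J$ in fold 1 and from $F_0$ elsewhere.

For $i\in I_1$, let $L_i$ be the density of $g_J(u)\,du$ with respect to $F_J$, evaluated at $P_i$. For $i\notin I_1$, define $L_i$ in the same way from $\rho\,du$ and $F_0$. Then every valid procedure satisfies

$$\mathbb E\Big[\frac{\sum_{i\in\mathcal R}L_i}{|\mathcal R|\vee1}\Big]\le\alpha .$$

*Proof.* Declare each hypothesis null with probability $\rho$, independently of the others and of $J$. Given $J$ and $\mathscr H_0$, draw the p-values independently as follows. In fold 1, nulls have density $g_J/\rho$ and alternatives have law $(F_J-g_J\,du)/(1-\rho)$. In the other folds, nulls are uniform and alternatives have law $(F_0-\rho\,du)/(1-\rho)$.

Given $\mathscr H_0$ alone, the folds are independent, and the nulls are super-uniform by (8). So $\mathbb E[\mathrm{FDP}]\le\alpha$.

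Given $J$ alone, the p-values have the law stated in the lemma. Given $J$, all p-values and the randomization of the procedure, hypothesis $i$ is null with probability $L_i$. Taking the conditional expectation of the FDP proves the claim. ∎

### S3.2 Proof of Theorem 4

Fix $\delta\in(0,1/4)$, put $M=2/\alpha$, and take an integer $n\ge2M/\delta$. Choose $t_1>0$ so small that $\rho:=1-(M+1)t_1\ge1-\delta/2$, and put $t_j=t_1\delta^{j-1}$.

In model $j\in[n]$, a hypothesis is an alternative with probability $Mt_j$. Alternative p-values are uniform on $[0,t_j]$, and null p-values are uniform on $[0,1]$. The marginal density is

$$f_j(u)=1-Mt_j+M\mathbf 1(u\le t_j).$$

It is positive and non-increasing, and $f_j(0)>1/\alpha$. So Assumption 2(b, c) holds.

(a) We have $F_j(t_j)\ge2t_j/\alpha$. Hence, with probability tending to one, $T(\alpha)\ge t_j$ and BH rejects every alternative.

(b) Define $g_j=0$ on $[0,t_{j+1}]$ and $g_j=(1-\delta)f_j$ on $(t_{j+1},t_1]$. On $(t_1,1]$, let $g_j$ be the constant $k_j$ that makes $\int g_j=\rho$. Since $\int_0^{t_1}g_j\le(M+1)t_1=1-\rho$,

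$$1-\delta\le2\rho-1\le k_j\le\frac\rho{1-t_1}\le1-Mt_1 .$$

Thus $g_j\le f_j$ everywhere, and $g_j\ge(1-\delta)f_j$ on $(t_{j+1},1]$.

Fix $u\le t_1$. Then $g_j(u)\le1-\delta$, except for at most one index, the one with $t_{j+1}<u\le t_j$. For that index $g_j(u)\le1-\delta+M$. The average of the $g_j(u)$ is therefore at most $1-\delta+M/n\le\rho$. This proves (8) on $[0,t_1]$. On $[t_1,1]$, both sides of (8) are affine and agree at $1$, so (8) holds there too.

Let $N_j=\#\{i:P_i\le t_{j+1}\}$, and write $\mathbb E_j$ for expectation in model $j$. Lemma 3 gives

$$\frac1n\sum_{j=1}^n\mathbb E_j\Big[\frac{(|\mathcal R|-N_j)_+}{|\mathcal R|\vee1}\Big]\le\frac\alpha{1-\delta}.\tag{9}$$

In model $j$, let $s$ be the larger of one and the number of alternatives, and put $y=N_j/s$. By the law of large numbers, $y$ converges in probability to a constant that is at most $\delta(M+1)/M\le2\delta$. The fraction of alternatives that are rejected is at most

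$$1\wedge\frac{|\mathcal R|}s\le\frac{(|\mathcal R|-N_j)_+}{|\mathcal R|\vee1}+(\sqrt y\wedge1).$$

This inequality is immediate if $|\mathcal R|\le s\sqrt y$. Otherwise it follows from $N_j/|\mathcal R|\le\sqrt y$.

By (9) and bounded convergence, the average power over the $n$ models has upper limit at most $\alpha/(1-\delta)+\sqrt{2\delta}$. For small $\delta$, this is at most $\alpha+\zeta$. ∎

### S3.3 Proof of Theorem 5

We may assume that $\beta\in[\alpha/2,\alpha]$. Smaller values satisfy the conclusion when $c\le1/2$. A larger value can be replaced by $\alpha$, which the argument then rules out. Put

$$\gamma=\frac1K,\qquad p=\frac rm,\qquad b=2p,\qquad\rho=1-6p,\qquad x=\frac14\sqrt{\frac{\log(1/\delta)}r},\qquad\Delta=\sqrt{\frac{\log r}r}.$$

Then $\sqrt C\Delta/4\le x\le1/4$ and $p\le r^{-1/2}\le\Delta$. We take $C$, and hence $r$, large. The constants in $O(\cdot)$ depend only on $\alpha$ and $K$, and not on $C$.

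*Construction.* Let $F_0$ be the distribution in the theorem. Obtain $F_\pm$ by changing the mass at zero to $p(1\pm x)$ and adjusting the constant density on $(b,1]$. We apply Lemma 3 with $J\in\{+,-\}$.

Given $J=\pm$, the average distribution function of all p-values is $G_\pm(t)=p(1\pm\gamma x)+2t$ on $[0,b]$. The equation $t=\beta G_\pm(t)$ is solved by

$$t_\pm=\frac{\beta p(1\pm\gamma x)}{1-2\beta}<b .$$

Define $g_\pm$ on $(0,b]$ by the table below. On $(b,1]$, let it be the constant that gives total mass $\rho$.

| | $(0,t_-]$ | $(t_-,t_+]$ | $(t_+,b]$ |
|---|---|---|---|
| $g_-$ | $2\rho$ | $0$ | $\rho$ |
| $g_+$ | $0$ | $2\rho$ | $\rho$ |

Then $(g_++g_-)/2=\rho$ on $(0,1]$, so (8) holds. On $(0,b]$ we have $g_\pm\le2$. On $(b,1]$,

$$\frac\rho2\le\frac{\rho(1-2b)}{1-b}\le g_\pm\le\frac\rho{1-b}\le\frac{1-p(1\pm x)-2b}{1-b}\le1,$$

and the last fraction is the density of $F_\pm$. Similarly, $\rho\,du\le F_0(du)$. So Lemma 3 applies, and each $L_i$ is either zero or at least $\rho/2$.

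*Change of measure.* We have

$$\chi^2(F_\pm\,\|\,F_0)=px^2+\frac{p^2x^2}{1-5p}\le2px^2.$$

Fold 1 has at most $m/2$ elements. The likelihood ratio of the data given $J$, relative to the model of the theorem, therefore has second moment at most $e^{rx^2}=\delta^{-1/16}$. By the Cauchy–Schwarz inequality,

$$\mathbb P[\mathcal R\not\supseteq\mathcal B(\beta)\mid J]\le\delta^{15/32}\le1/r.$$

*Supersets of the BH set.* Put $V=\sum_{i\in\mathcal B(\beta)}L_i$ and $Z=\#\{i\notin\mathcal B(\beta):L_i=0\}$. If $\mathcal R\supseteq\mathcal B(\beta)\neq\emptyset$, then all but at most $Z$ of the additional rejections have $L_i\ge\rho/2$. Hence

$$\frac{\sum_{i\in\mathcal R}L_i}{|\mathcal R|}\ge\min\Big\{\frac\rho2,\ \frac V{|\mathcal B(\beta)|+Z}\Big\}.\tag{10}$$

*Concentration.* We have $G_\pm(t_\pm/2)=(1-\beta)G_\pm(t_\pm)\ge\frac34G_\pm(t_\pm)$. So Lemma 2 applies given $J$, with $D=1$, $\kappa=1/2$ and $\mu\ge7r/8$. It shows that $T(\beta)=t_\pm(1+O(\Delta))$ with probability $1-O(1/r)$.

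By (7), the number of p-values in any fixed subinterval of $[0,b]$, inside or outside fold 1, is within $O(r\Delta)$ of its mean with probability $1-O(1/r)$. Apply this to the intervals cut out by $0$, $t_-$, $t_+$ and the two deterministic bounds on $T(\beta)$. With probability $1-O(1/r)$, and up to errors $O(r\Delta)$, we obtain:

| | $V$ | $\lvert\mathcal B(\beta)\rvert+Z$ |
|---|---|---|
| $J=+$ | $\rho m\{(1-\gamma)t_++2\gamma(t_+-t_-)\}$ | $mt_+/\beta$ |
| $J=-$ | $\rho m(1+\gamma)t_-$ | $mt_-/\beta+2\gamma m(t_+-t_-)$ |

Put $z=(t_+-t_-)/t_+$, so that $\gamma x\le z\le1/4$. Up to $O(\Delta)$, the ratio $V/(|\mathcal B(\beta)|+Z)$ equals $\rho\beta(1-\gamma+2\gamma z)$ when $J=+$. When $J=-$, it equals

$$\frac{\rho\beta(1+\gamma)}{1+2\beta\gamma z\,t_+/t_-}\ge\rho\beta(1+\gamma-\gamma z),$$

where we used $\beta\le1/4$, $\gamma\le1/2$ and $t_+/t_-\le9/7$. Both values are at most $3\rho/8$, so the cap $\rho/2$ in (10) is inactive for large $r$.

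*Conclusion.* Average over $J$ and apply Lemma 3. Since $1-\rho=O(\Delta)$ and $\beta\ge\alpha/2$,

$$\alpha\ge\rho\beta(1+\gamma z/2)-O(\Delta)\ge\beta+\alpha\gamma^2x/4-O(\Delta).$$

Because $x\ge\sqrt C\Delta/4$, the error term is at most $\alpha\gamma^2x/8$ for large $C$. Therefore $\beta\le\alpha(1-\gamma^2x/8)$, which is the claim with $c=1/(32K^2)$. ∎
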